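# Tensor Order and Contraction Rate for Coordinate-Free Agreement in Non-Split Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic, anonymous, coordinate-free agreement on points of $\mathbb R^d$ in non-split dynamic networks, with outputs in the convex hull of the inputs. Aab, Melnyk and Schmid (2026) showed that symmetry keeps memoryless algorithms of this kind away from the one-dimensional contraction rate $1/2$. We ask what a message must contain to overcome this obstruction. We allow unlimited memory, and messages made of arbitrary scalar data and any number of tensors of order at most $k$. Our rates refer to guarantees that hold uniformly over all network sizes.

For nodes that know a bound on the input diameter, we show that the optimal rate in the plane is exactly $1/(2\cos(\pi/2p))$, where $p$ is the smallest odd integer greater than $k\ge1$. The rate is thus $1/\sqrt3$ with vectors or matrices, and no finite order reaches $1/2$. The matching algorithm places no limit on computation or message length.

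In every fixed dimension $d\ge2$, the optimal rate is $1/2+\Theta(k^{-2})$ as $k\to\infty$. Here the upper bound comes from an explicit algorithm that sends one point and one tensor and needs no diameter bound. Its order-one case is memoryless. It improves the best known memoryless coordinate-free rates from $2/3$ to $0.593$ for $d=2$, and from $3/4$ to $0.655$ for $d=3$.

## 1 Introduction

A group of drones that wants to meet must turn many positions into nearly one, using whichever radio links happen to work. Asymptotic and approximate agreement model this task. The nodes exchange messages in rounds, and their outputs must approach each other inside the convex hull of the inputs. We consider *non-split* dynamic networks, where the links change arbitrarily as long as any two nodes hear a common node in every round.

Speed is measured by the contraction rate, the factor per round by which disagreement shrinks. On the line the optimal rate is $1/2$ [CFN15, FNS21]. Nodes in the plane also achieve $1/2$ if they share coordinate axes [CFN16]. Without common axes, the best published bounds are $d/(d+1)$ for Centroid [CFN16] and $\sqrt{2d/(3d+1)}$ for BallMidpoint [AMS26].

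Aab, Melnyk and Schmid [AMS26] showed that some of this loss is forced. A memoryless, anonymous, coordinate-free node that sees a regular simplex can only move to its center. A configuration on a regular hexagon turns this into a lower bound of $1/\sqrt3$ in the plane.

In their model a node sends only its position. It could also send a counter, a radius, a velocity or a covariance matrix, and it could remember everything it has heard. This leads to our question:

> *What must a coordinate-free message contain in order to beat the symmetry bounds, and what rate does it buy?*

The answer is governed by tensor order. Scalars have order $0$, points and vectors have order $1$, and matrices have order $2$. Let $\rho_k(d)$ be the best rate of deterministic, anonymous, coordinate-free algorithms whose messages have order at most $k$. Memory is unlimited, a bound on the input diameter may be known, and the guarantee must hold for all numbers of nodes at once. For $k\ge1$, put
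$$\mu_k=\frac1{2\cos(\pi/2p)},\qquad\text{where $p$ is the smallest odd integer greater than $k$.}$$

**Our contribution.**

- We show that $\rho_k(2)=\mu_k$ for every $k\ge1$. This is $1/\sqrt3\approx0.577$ for $k=1,2$, about $0.526$ for $k=3,4$, and about $0.513$ for $k=5,6$. The matching algorithm uses the diameter bound, and we make no claim about its computational cost.
- We present TensorMidpoint, an explicit asymptotic agreement algorithm whose state is one point and one tensor. Its rate is at most $\frac12+2(d+2)^2/k^2$ for $k\ge3(d+2)$.
- For $k=1$, TensorMidpoint is memoryless. It contracts the diameter in every round by a factor of at most $\sqrt{1/4+1/\pi^2}<0.593$ for $d=2$, and $(3+\sqrt5)/8<0.655$ for $d=3$.
- We prove $\rho_k(d)\ge\mu_k$ for all $d\ge2$. Hence $\rho_k(d)=\frac12+\Theta(k^{-2})$ for fixed $d$. For $k\le2$, we also extend the bound $\sqrt{d/(2(d+1))}$ of [AMS26] to unlimited memory. The networks in these lower bounds grow with the number of rounds.

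A tensor of order less than $p$ cannot describe the orientation of a regular $p$-gon. The lower bounds arrange for this information to be lost in every round. The main difficulty in the planar upper bound is that different nodes may see different symmetries, say threefold and fivefold, whose losses combine. We show that whenever they combine, the preceding round loses nothing along the relevant chain of views.

**Paper outline.** Section 2 reviews related work, and Section 3 fixes the model. Section 4 analyzes TensorMidpoint. Section 5 gives the optimal planar algorithm, and Section 6 proves the lower bounds.

## 2 Related Work

**Dynamic networks and contractions.** The scalar MidPoint rule is due to Charron-Bost, Függer and Nowak [CFN15]. Applied to each coordinate, it respects the convex hull for $d=2$ but not for $d\ge3$ [CFN16]. Függer and Nowak [FN18] obtained the dimension-independent rate $\sqrt{7/8}$. BallMidpoint was introduced by Melnyk [M26] for Byzantine agreement and analyzed for non-split networks in [AMS26].

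**Lower bounds and symmetry.** The bound $1/2$ of Függer, Nowak and Schwarz [FNS21] holds for arbitrary algorithms on at least three nodes. The stronger bounds of [AMS26] assume memorylessness, and we build on their use of symmetric views that share one node. That low-order tensors lose the orientation of symmetric figures is known from equivariant neural networks [JBM+23, CLL+24]. To our knowledge, its effect on contraction rates has not been studied.

**Geometric tools.** Our order-one rule selects the classical Steiner point [Sch14], which Durocher and Kirkpatrick [DK06] studied as a stable center for moving points. Our validity argument adapts Aleksandrov reflection for functions on the sphere [CG96]. The kernels are monotone variants of those of Newman and Shapiro [NS64]. Section 5 combines indistinguishability chains, as used for lower bounds in [FNS21], with McShane's Lipschitz extension formula [McS34].

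## 3 Model and Definitions

Let $V=\mathbb R^d$ with $d\ge2$ and Euclidean norm $|\cdot|$. Finitely many nodes have inputs in $V$, and $P$ denotes the convex hull of the inputs. For compact $C\subset V$, write $h_C(y)=\max_{x\in C}\langle x,y\rangle$.

**Adversary.** In every synchronous round, each node broadcasts one message, and the adversary decides who hears whom. Every node hears itself, and any two nodes hear a common node. An *instance* consists of the nodes, their inputs and these choices. It is *legal* if $\operatorname{diam}P\le1$.

**Algorithm execution.** An algorithm has a set of states and a set of messages, and the isometries of $V$ act on both. It consists of four maps: from inputs to initial states, from states to messages, from a state and a multiset of received messages to the next state, and from states to outputs in $V$. All nodes use the same maps, so the algorithm is deterministic and anonymous. We require it to be *coordinate-free*: all four maps commute with isometries. States are otherwise unrestricted.

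**Definition 1 (Order).** An algorithm has *order $k\ge1$* if every message has the form $(x,\Lambda,A_1,\dots,A_j)$. Here $x\in V$, the label $\Lambda$ comes from an arbitrary set, and the $A_i$ are finitely many tensors over $V$ of order at most $k$. An isometry $y\mapsto Qy+b$ moves $x$, leaves $\Lambda$ unchanged, and acts on the tensors through $Q$.

Additional points can be sent as difference vectors. Finitely many algorithms of order $k$ can therefore be run in parallel within order $k$. The algorithms considered in [AMS26] have order $1$.

**Agreement and contraction.** An algorithm solves *asymptotic agreement* if, in every instance, all outputs converge to one point of $P$.

**Definition 2 (Optimal contraction rate).** Let $\kappa_k(R,d)$ be the infimum of all $\kappa$ for which some algorithm of order $k$ has the following property: in every legal instance, the outputs after round $R$ lie in $P$ and have diameter at most $\kappa$. Put
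$$\rho_k(d)=\lim_{R\to\infty}\kappa_k(R,d)^{1/R}.$$

By rescaling, the bound $1$ on the diameter can be replaced by any known bound $\Delta$. Algorithms can then be concatenated, so $\kappa_k$ is submultiplicative in $R$ and the limit exists. As $\Delta/\varepsilon\to\infty$, approximate agreement to within $\varepsilon$ takes
$$(1+o(1))\,\frac{\log(\Delta/\varepsilon)}{\log(1/\rho_k(d))}$$
rounds in the worst case over all network sizes. Measuring radii instead of diameters, as in [AMS26], does not change the rate.

## 4 Asymptotic Agreement Algorithm

The idea is to run MidPoint in all directions at once and to compress the result into a tensor.

Let $\mathbb S$ be the unit sphere. Expectations are over a uniform $\theta\in\mathbb S$, and $t$ denotes one coordinate of $\theta$. A *profile* is a bounded Borel function $f:\mathbb S\to\mathbb R$, with supremum norm $\|f\|$. A point $x$ has the profile $\ell_x(\theta)=\langle x,\theta\rangle$. An isometry $g(y)=Qy+b$ acts by
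$$(gf)(\theta)=f(Q^{-1}\theta)+\langle b,\theta\rangle,$$
so that $g\ell_x=\ell_{gx}$. For a profile $f$ and a finite set $F$ of profiles, define
$$c(f)=d\,\mathbb E[f(\theta)\theta],\qquad \operatorname{mid}F=\tfrac12\Big(\max_{f\in F}f+\min_{f\in F}f\Big).$$
Both operations commute with isometries, and $c(\ell_x)=x$. Since $\mathbb E|t|\le1/\sqrt d$,
$$|c(f)-c(f')|\le\sqrt d\,\|f-f'\|. \tag{1}$$

A *kernel* is an odd polynomial $K$ that is nondecreasing on $[-1,1]$ and satisfies $\mathbb E[tK(t)]=1$. It defines the operator
$$(Tf)(\eta)=\mathbb E[K(\langle\eta,\theta\rangle)f(\theta)].$$
By symmetry, $\mathbb E[K(\langle\eta,\theta\rangle)\theta]=\eta$. Hence $T\ell_x=\ell_x$ and $c(Tf)=c(f)$, and $T$ commutes with isometries.

**Definition 3 (TensorMidpoint).** A node with input $x$ starts with the profile $f=\ell_x$. In each round it sends $f$, receives a set $F$ of profiles, sets $f\gets T(\operatorname{mid}F)$, and outputs $c(f)$.

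### 4.1 Contraction of TensorMidpoint in non-split networks

**Theorem 4.** *Let $K$ be a kernel of degree at most $k$ with $\lambda:=\frac12\mathbb E|K(t)|<1$. Then TensorMidpoint has order $k$ and solves asymptotic agreement. Its outputs after $r$ rounds lie in $P$ and have diameter at most $\sqrt d\,\lambda^r\operatorname{diam}P$. For $k\ge3(d+2)$, there is such a kernel with*
$$\lambda\le\frac12+\frac{2(d+2)^2}{k^2}.$$

For example, in the plane the kernel $\frac83t^3$ has $\lambda=16/(9\pi)<0.566$, which is already below $1/\sqrt3$.

We prepare the proof with three lemmas. The first is the usual MidPoint estimate.

**Lemma 5.** *If finite sets $F,F'$ of profiles intersect, then $\|\operatorname{mid}F-\operatorname{mid}F'\|\le\frac12\operatorname{diam}(F\cup F')$.*

*Proof.* Pointwise, $\min F\le\max F'$. Thus $\operatorname{mid}F-\operatorname{mid}F'\le\frac12(\max F-\min F')$. The same holds with $F$ and $F'$ exchanged. ∎

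The operator $T$ is not an average, so validity needs an invariant. For $u\in\mathbb S$, let $\sigma_u$ be the reflection in $u^\perp$. Call a profile $f$ *admissible* if
$$f(\theta)-f(\sigma_u\theta)\le2\langle\theta,u\rangle\,h_P(u)\qquad\text{for all }u,\theta\in\mathbb S\text{ with }\langle\theta,u\rangle\ge0.$$
For $x\in P$, the profile $\ell_x$ is admissible.

**Lemma 6.** *The operations $\operatorname{mid}$ and $T$ preserve admissibility. If $f$ is admissible, then $c(f)\in P$.*

*Proof.* Fix $u$ and write $\sigma=\sigma_u$. After a translation we may assume $h_P(u)=0$. The condition for $u$ then says that $f\le f\circ\sigma$ on the hemisphere $\langle\theta,u\rangle\ge0$. Pointwise maxima, minima and averages preserve this.

Let $\psi$ be a profile with $\psi\ge\psi\circ\sigma$ on that hemisphere. Then
$$\mathbb E[(\psi-\psi\circ\sigma)f]=\tfrac12\,\mathbb E[(\psi-\psi\circ\sigma)(f-f\circ\sigma)]\le0,$$
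because the two factors have opposite signs everywhere.

Taking $\psi=\ell_u$ gives $\langle c(f),u\rangle\le0=h_P(u)$. As $u$ was arbitrary, $c(f)\in P$.

If $\langle\eta,u\rangle\ge0$, we may also take $\psi(\theta)=K(\langle\eta,\theta\rangle)$. Indeed, $K$ is nondecreasing and $\langle\eta,\theta-\sigma\theta\rangle=2\langle\eta,u\rangle\langle\theta,u\rangle$. This choice gives $Tf(\eta)\le Tf(\sigma\eta)$. ∎

**Lemma 7.** *For $k\ge3$ there are a kernel of degree at most $k$ and a number $\xi\in(0,1)$ with $\mathbb E|K(t)|\le1/\xi$ and $1-\xi\le2(d+2)^2/k^2$.*

*Proof.* Let $j=\lceil k/2\rceil$, and let $G$ be the Gegenbauer polynomial of degree $j$ for the weight $(1-s^2)^{(d-1)/2}$ on $[-1,1]$. It is even or odd, has $j$ simple zeros in $(-1,1)$, and satisfies [Sze75, §4.7]
$$(1-s^2)G''-(d+1)sG'+JG=0,\qquad J=j(j+d). \tag{2}$$
Let $\xi$ be its largest zero, and put
$$U(s)=\frac{G(s)}{s^2-\xi^2},\qquad K(t)=\gamma\int_0^ts^2U(s)^2\,ds,$$
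with $\gamma>0$ chosen so that $\mathbb E[tK(t)]=1$. This is a kernel of degree $2j-1\le k$.

The density of $t$ is proportional to $(1-s^2)^{(d-3)/2}$. Hence $w(s)=\mathbb E[t\,\mathbf 1_{t\ge s}]$ is proportional to the Gegenbauer weight. Let $I=2\gamma\int_0^1U^2w$. Since $G$ is orthogonal to $U$ and $GU$ is even,
$$1=\mathbb E[tK(t)]=2\gamma\int_0^1s^2U^2w=\xi^2I.$$
Using $s\Pr[t\ge s]\le w(s)$ and then Cauchy–Schwarz,
$$\mathbb E|K(t)|=2\gamma\int_0^1s^2U^2\Pr[t\ge s]\,ds\le2\gamma\int_0^1sU^2w\le\sqrt I=1/\xi.$$

It remains to estimate $\xi$. Let $a_i=1/(1-\xi_i)$, where $\xi_i$ runs over the zeros of $G$. At $s=1$ we have $\sum a_i=G'/G$ and $\sum a_i^2=(G'/G)^2-G''/G$. At the same point, (2) and its derivative give $G'/G=J/(d+1)$ and $G''/G'=(J-d-1)/(d+3)$. Therefore
$$\frac1{1-\xi}\ge\frac{\sum a_i^2}{\sum a_i}=\frac{G'}G-\frac{G''}{G'}\ge\frac{2J}{(d+1)(d+3)}\ge\frac{k^2}{2(d+2)^2}.\qquad∎$$

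*Proof of Theorem 4.* Every state $f$ is an odd polynomial of degree at most $\deg K$ on $\mathbb S$. Multiplying its terms by powers of $|\theta|^2$, we can write $f-\ell_{c(f)}$ uniquely as a homogeneous form of degree $\deg K$, that is, as a symmetric tensor. The point $c(f)$ and this tensor form a message of order $k$.

We have $\|Tf\|\le2\lambda\|f\|$. By Lemma 5, the profiles after round $r$ thus have diameter at most $\lambda^r\operatorname{diam}P$. Now (1) bounds the diameter of the outputs, and Lemma 6 places them in $P$.

Since $c\circ T=c$ and a node hears itself, its output moves by at most $\sqrt d\,\lambda^{r-1}\operatorname{diam}P$ in round $r$. So all outputs converge, and their limits are one point of $P$.

Finally, for $k\ge3(d+2)$, Lemma 7 gives $\xi\ge7/9$ and $\lambda\le\frac1{2\xi}\le\frac12+(1-\xi)<1$. ∎

### 4.2 The memoryless case

For the kernel $K(t)=dt$ we have $Tf=\ell_{c(f)}$, so the state is just a point. A node that receives the point set $M$ moves to $c(h_M)$, the Steiner point of $\operatorname{conv}M$. We call this the *Steiner rule*. It also commutes with scalings, so it belongs to the class studied in [AMS26]. Its additivity under Minkowski sums allows a sharper analysis.

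**Theorem 8.** *In every round, the Steiner rule multiplies the diameter by at most $\sqrt{1/4+1/\pi^2}$ for $d=2$, and by at most $(3+\sqrt5)/8$ for $d=3$.*

*Proof.* Let the current diameter be $1$, and let two nodes receive $M$ and $M'$. Their new positions differ by $c(h_C)$, where $C=M-M'$. The set $C$ lies in the unit ball. It contains $0$ because the graph is non-split.

Fix $u\in\mathbb S$ and write $\theta=\cos\phi\,u+\sin\phi\,u'$, with $\phi\in[0,\pi]$ and a unit vector $u'\perp u$ independent of $\phi$. For fixed $u'$, define $\alpha\in[0,\pi/2]$ by $h_C(u')=\sin\alpha$. Let
$$h_\alpha(\phi)=1\ \text{ for }\phi\le\alpha,\qquad h_\alpha(\phi)=\max\{\cos(\phi-\alpha),0\}\ \text{ for }\phi\ge\alpha.$$

In the coordinates $(x,y)$ along $(u,u')$, all points of $C$ satisfy $x^2+y^2\le1$ and $y\le\sin\alpha$. This gives $h_C(\theta)\le h_\alpha(\phi)$ for $\phi\le\pi/2$. Moreover, $C$ contains $0$ and a point with $y=\sin\alpha$ and $x\le\cos\alpha$. This gives $h_C(\theta)\ge h_\alpha(\phi)$ for $\phi\ge\pi/2$.

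In both ranges $h_C(\theta)\cos\phi\le h_\alpha(\phi)\cos\phi$. Hence
$$\langle c(h_C),u\rangle\le\max_\alpha\ d\,\mathbb E[h_\alpha(\phi)\cos\phi].$$
The density of $\phi$ is $1/\pi$ for $d=2$ and $\frac12\sin\phi$ for $d=3$. The expression to be maximized is, respectively,
$$\frac{\cos\alpha}2+\frac{\sin\alpha}\pi\qquad\text{and}\qquad\frac38+\frac{\cos2\alpha}8+\frac{\sin2\alpha}4.$$
Their maxima are the stated constants. ∎

## 5 An Optimal Algorithm in the Plane

In this section $V=\mathbb C$, the order $k\ge1$ is fixed, and $\mu=\mu_k\in(\frac12,\frac1{\sqrt3}]$.

**Theorem 9.** *We have $\kappa_k(R,2)\le2^{O(\sqrt R)}\mu^R$, where the implied constant is absolute.*

We first let each node forward everything it receives, unless symmetry prevents this. We then extract outputs that contract at rate $\mu$ but may leave $P$. Finally, we restore validity.

### 5.1 Records

A *record of level $0$* is a point. Let $M$ be a finite nonempty set of records of level $r-1$. We call $M$ *symmetric about $a$* if, for some integer $q>k$, it is invariant under the rotation about $a$ by $2\pi/q$. In that case $a$ is the average of the points occurring in $M$ at any depth, so it is unique. The *records of level $r$* are
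$$[M]=\begin{cases}a&\text{if $M$ is symmetric about $a$,}\\ M&\text{otherwise.}\end{cases}$$
Records of the second kind are called *oriented*. Since $[\{a\}]=a$, every point is a record of every level.

In the *record protocol*, a node starts with its input as its record. In each round it sends its record, receives a set $M$ of records, and adopts $[M]$. By induction, all points occurring in records lie in $P$.

**Lemma 10.** *The record protocol can be run with messages of order $k$.*

*Proof.* Points are sent as they are. An oriented record contains at least two distinct points, so its symmetry group is finite. This group is cyclic or dihedral, and it contains $j\le k$ rotations.

In each congruence class, choose a representative $u$ whose group fixes $0$ and, if dihedral, contains complex conjugation. Encode $u$ by the point $0$, a label naming the class, and the tensor $\operatorname{Re}\theta^j$. In the cyclic case, add the tensor $\operatorname{Im}\theta^j$. This message has exactly the same symmetry group as $u$. Encoding $gu$ by the image of this message under $g$ is therefore well defined, injective and equivariant. ∎

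Let $\mathcal G_r$ be the graph on all records held after round $r$ in some legal instance. Two records are adjacent if both are held after round $r$ in one legal instance; loops are included. Isometries act on $\mathcal G_r$ by automorphisms. We write $\operatorname{dist}_r$ for its graph distance.

**Lemma 11.** *A record held after round $r$ of a legal instance has distance at most $2^r-1$ in $\mathcal G_r$ from one of the inputs.*

*Proof.* Let $z,z'$ be adjacent in $\mathcal G_{r-1}$. If in round $r$ every node hears only itself and a fixed holder of $z$, then $[\{z\}]$ and $[\{z,z'\}]$ are both held. The same is true with $z$ and $z'$ exchanged. So the map $z\mapsto[\{z\}]$ at most doubles distances, and it fixes points.

Now let a node receive $M$ in round $r$. Either $M=\{z\}$, or the node hears another node $v$ holding some $z\in M$. In the second case, change round $r$ so that everybody also hears $v$, and $v$ hears only itself. The first node still receives $M$. In both cases $\operatorname{dist}_r([M],[\{z\}])\le1$, and the claim follows by induction. ∎

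### 5.2 Contraction

**Lemma 12.** *For every $r\ge0$ there is an equivariant map $\Phi_r$ from the vertices of $\mathcal G_r$ to profiles such that $\Phi_r(a)=\ell_a$ for all points $a$, and $\|\Phi_r(u)-\Phi_r(v)\|\le\mu^r$ for all adjacent $u,v$.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. It suffices to show that
$$|a-b|\le\mu^r\operatorname{dist}_r(a,b)\qquad\text{for all points }a,b. \tag{3}$$
We can then use McShane's formula
$$\Phi_r(u)(\theta)=\inf_{a\in\mathbb C}\big(\langle a,\theta\rangle+\mu^r\operatorname{dist}_r(a,u)\big).$$
By (3), this function is within $\mu^r\operatorname{dist}_r(b,u)$ of $\ell_b$ for every point $b$. It is therefore bounded, by Lemma 11, and it equals $\ell_b$ for $u=b$. It is upper semicontinuous in $\theta$, equivariant, and changes by at most $\mu^r$ along an edge.

*Reduction to one path.* Cutting a path at its point vertices, we need only consider a path $a=u_0,u_1,\dots,u_N=b$ whose inner vertices are oriented. We must show $|a-b|\le N\mu^r$.

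Choose a legal instance for each edge. Let $M_0$ be the set received in round $r$ by the holder of $a$ in the first instance. Let $M_N$ be the set received by the holder of $b$ in the last instance. For $0<j<N$, put $M_j=u_j$. An oriented record equals the set its holder received, in whichever instance it occurs. Hence, for $1\le j\le N$:

- there is a record $z_j\in M_{j-1}\cap M_j$;
- the members of $M_{j-1}\cup M_j$ are pairwise adjacent in $\mathcal G_{r-1}$.

The set $M_0$ has a rotational symmetry of some order $q>k$. So it is invariant under the rotation $A$ about $a$ by the angle $\pi-\alpha$, where $\alpha=0$ for even $q$ and $\alpha=\pi/q$ for odd $q$. Likewise, $M_N$ is invariant under a rotation $B$ about $b$ by an angle $\pi-\beta$. Both $\alpha$ and $\beta$ lie in $[0,\pi/p]$, so
$$2\cos(\alpha/2)\ge1/\mu,\qquad2\cos(\beta/2)\ge1/\mu. \tag{4}$$

*Folding the path.* Let $X$ be an isometry-invariant set of vertices of $\mathcal G_{r-1}$ that contains all $z_j$. Let $\delta$ be the distance in the subgraph induced by $X$. We claim that
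$$\delta(A^{\pm1}z_j,B^{\pm1}z_j)\le N\qquad\text{for every $j$ and all four choices of signs.} \tag{5}$$

We first show by induction on $j$ that
$$\delta(A^{\pm1}z_j,z)\le j\qquad\text{for all }z\in M_j\cap X. \tag{6}$$
For $j=1$ this holds because $A^{\pm1}z_1\in M_0$. For the step, $z_{j+1}\in M_j$ gives $\delta(A^{\pm1}z_{j+1},z_j)=\delta(z_{j+1},A^{\mp1}z_j)\le j$, and $z_j$ is adjacent to all of $M_{j+1}$.

For $j=N$, claim (5) is (6) with $z=B^{\pm1}z_N$. For $j<N$, statement (6) gives $\delta(A^{\pm1}z_j,z_{j+1})\le j$. Applied to the reversed path, it gives $\delta(z_{j+1},B^{\pm1}z_j)=\delta(B^{\mp1}z_{j+1},z_j)\le N-j$. Adding the two proves (5).

*Case 1: some $z_j$ is a point.* Take this point as the origin, and let $X$ consist of all vertices. Put $\omega=e^{\mathrm i(\pi-\alpha)}$ and $\zeta=e^{\mathrm i(\pi-\beta)}$. By (5) and the properties of $\Phi_{r-1}$,
$$|(1-\omega^{\pm1})a-(1-\zeta^{\pm1})b|\le N\mu^{r-1} \tag{7}$$
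for all four choices of signs.

By symmetry, assume $\beta\le\alpha$. Then the chord $[-1,\omega]$ of the unit circle meets the chord $[\bar\zeta,\zeta]$ in a point $\nu$. By convexity, (7) remains true with $\nu$ or $\bar\nu$ in place of $\zeta^{\pm1}$.

The number $\nu-\omega$ is a real multiple of $1+\omega$, which is perpendicular to $1-\omega$. Hence $1-\nu=(1-\omega)(1-\mathrm iy)$ for some real $y$. Using the pairs $(\omega,\nu)$ and $(\bar\omega,\bar\nu)$ in (7), we obtain
$$|1-\omega|\,|a-b\pm\mathrm iyb|\le N\mu^{r-1}.$$
Since $|1-\omega|=2\cos(\alpha/2)$, averaging over the two signs and using (4) gives $|a-b|\le N\mu^r$.

*Case 2: all $z_j$ are oriented.* Then $r\ge2$. Let $X$ consist of the oriented vertices. For $z\in X$, put
$$\Psi(z)=\operatorname{mid}\{\Phi_{r-2}(z'):z'\in z\}.$$
Two adjacent members of $X$ are intersecting sets whose union is a clique of $\mathcal G_{r-2}$. By Lemma 5, $\Psi$ thus changes by at most $\mu^{r-2}/2$ along an edge within $X$. It is also equivariant. With $f=\Psi(z_1)$, claim (5) yields
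$$\|Af-Bf\|\le\tfrac12N\mu^{r-2},\qquad\|A^{-1}f-B^{-1}f\|\le\tfrac12N\mu^{r-2}.$$
Here
$$(A^{\pm1}f)(\theta)=f(-e^{\pm\mathrm i\alpha}\theta)+\langle a,\theta+e^{\pm\mathrm i\alpha}\theta\rangle,$$
and the same formula holds for $B$ with $b$ and $\beta$.

Let $\eta$ be a unit vector with $\langle a-b,\eta\rangle=|a-b|$. Evaluate $Af-Bf$ at $e^{-\mathrm i(\alpha+\beta)/2}\eta$, evaluate $A^{-1}f-B^{-1}f$ at $e^{\mathrm i(\alpha+\beta)/2}\eta$, and add. Each of the values $f(-e^{\pm\mathrm i(\alpha-\beta)/2}\eta)$ occurs once with each sign, so they cancel. What remains is
$$\Big(2\cos\frac{\alpha+\beta}2+2\cos\frac{\alpha-\beta}2\Big)|a-b|=4\cos\frac\alpha2\cos\frac\beta2\,|a-b|\le N\mu^{r-2}.$$
By (4), again $|a-b|\le N\mu^r$. ∎

Fix an integer $m\ge10$. A *block* consists of $m$ rounds of the record protocol, after which a node with record $u$ moves to $c(\Phi_m(u))$. If $u$ is not a vertex of $\mathcal G_m$, which cannot happen in a legal instance, the node stays where it is.

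**Lemma 13.** *Suppose that the nodes start from points of diameter at most a known $\Delta$ and run $j$ suitably rescaled blocks. Then the resulting points have diameter at most $(\sqrt2\mu^m)^j\Delta$, and each is within $2^m\Delta$ of a starting point.*

*Proof.* By Lemma 12 and (1), one block multiplies the diameter bound by $\sqrt2\mu^m\le\frac12$. By Lemmas 11 and 12 and (1), each result of block $i$ is within $2^m(\sqrt2\mu^m)^i\Delta$ of a starting point of that block. Summing over $i\ge1$ gives the claim. ∎

### 5.3 Validity

Blocks are safe once the nodes are far enough inside $P$. The next lemma shows that nodes either contract almost at rate $1/2$ or learn a point that is well inside $P$.

Call a point *deep* if the disk of radius $2^{-m-1}$ around it lies in $P$. The deep points form a convex set.

**Lemma 14.** *In a legal instance, $m$ rounds of order $k$ suffice to give every node a type in $\{0,1\}$ and a point of $P$ with the following properties. Points of type $1$ are deep. The points of type $0$ have diameter at most $2^{3-m}$.*

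*Proof.* Run the record protocol. Define $f(a)=\ell_a$ for points and $f(u)=\operatorname{mid}\{f(z):z\in u\}$ for oriented records. All these profiles are odd functions, and they are admissible by Lemma 6.

If a node receives a set $M$ that is symmetric about $a$, define its *error* as $\|\operatorname{mid}\{f(z):z\in M\}-\ell_a\|$. We claim that an error above $2^{-m}$ implies that $a$ is deep.

Take $a=0$, and let $q$ be the order of the rotation. If $q$ is even, the midpoint profile is both even and odd, so the error is zero. Hence $q\ge3$. The error is at most the largest modulus of a point occurring in $M$. The orbit of that point is a regular $q$-gon in $P$ of circumradius above $2^{-m}$. Its inradius is at least half its circumradius, which proves the claim.

Initially all nodes have type $0$. A node that hears nodes of type $1$ takes type $1$ and stores the average of their deep points. Otherwise, if its error exceeds $2^{-m}$, it takes type $1$ and stores $a$.

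Let $D_r$ be the diameter of the profiles $f(u)$ of the nodes that have type $0$ after round $r$. These nodes have heard only nodes of type $0$, so Lemma 5 gives $D_r\le D_{r-1}/2+2\cdot2^{-m}$. Thus $D_m\le5\cdot2^{-m}$. At the end they take the points $c(f(u))\in P$, whose diameter is at most $5\sqrt2\cdot2^{-m}\le2^{3-m}$. ∎

A node does not know which types occur elsewhere. It therefore pursues both options and interpolates between the results.

*Proof of Theorem 9.* We define an $R$-round algorithm recursively. If $R<5m+2$, the nodes output their inputs. Otherwise they proceed as follows.

1. Run the $m$ rounds of Lemma 14. Each node sets a scalar $y$ equal to its type. In all remaining rounds, the nodes run scalar MidPoint on $y$.
2. For two rounds, forward points of both types separately. A node that receives points of a type stores their average as its point of that type.
3. In the remaining $R-m-2$ rounds, run two branches in parallel. A node that lacks a point of the required type uses its input instead.
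   - Branch $0$ runs this algorithm recursively on the points of type $0$, rescaled to the diameter bound $2^{3-m}$.
   - Branch $1$ starts from the points of type $1$. It runs $4m$ rounds of the Steiner rule, followed by as many complete blocks as fit, with $\Delta=8^{-m}$.
4. A node with results $x^0,x^1$ outputs $(1-\chi)x^0+\chi x^1$, where $\chi$ is $2y-\frac12$ truncated to $[0,1]$.

All steps are coordinate-free and have order $k$.

Call a type *complete* if every node has a point of that type after step 2. Suppose that type $1$ is not complete. Then some node has $y=0$ after step 2. At that time the range of $y$ has length at most $1/4$, so from then on $y\le1/4$ and $\chi=0$ at all nodes. Similarly, if type $0$ is not complete, then $\chi=1$ at all nodes. Thus only branches of complete types affect the outputs.

If type $0$ is complete, the recursive call is legal and its results lie in $P$. If type $1$ is complete, the Steiner rule keeps the points deep. By Theorem 8 it reduces their diameter to at most $8^{-m}$, since $(1/4+1/\pi^2)^2<1/8$. By Lemma 13, the results of the blocks are then within $4^{-m}$ of deep points, so they lie in $P$. Hence all outputs lie in $P$.

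It remains to bound the worst-case output diameter $\varepsilon(R)$. Put $\bar\mu=2^{5/m}\mu<1$, so that $2^{3-m}\le\bar\mu^{m+2}$ and $\sqrt2\mu^m\le\bar\mu^m$. The blocks cover at least $R-7m$ rounds. The weights $\chi$ of two nodes differ by at most $2^{m+1-R}\le\bar\mu^{R-7m}$. If both types are complete, then $|x^0-x^1|\le1$ at every node. Therefore
$$\varepsilon(R)\le\max\big\{\bar\mu^{m+2}\,\varepsilon(R-m-2),\ \bar\mu^{R-7m}\big\}+\bar\mu^{R-7m}.$$
Since $\varepsilon(R)\le1$ for $R<5m+2$, induction gives
$$\varepsilon(R)\le(R+1)\,\bar\mu^{R-7m}\le(R+1)\,2^{5R/m+7m}\mu^R.$$
The choice $m=\max\{10,\lceil\sqrt R\rceil\}$ proves the theorem. ∎

## 6 Lower Bounds on Contraction in Non-Split Networks

With labels and memory, a symmetric set of positions no longer forces a node's decision, because the senders may report different histories. We therefore give all relevant nodes congruent histories. Each of them sits at the center of a symmetric star that has one arm through the origin.

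**Lemma 15.** *Let $H$ be a group of orthogonal maps of $V$ that preserves a subspace $E$ and acts transitively on its unit sphere. Let $\Gamma\subseteq H$ be a finite subgroup such that every tensor of order at most $k$ fixed by $\Gamma$ is fixed by $H$. Let $u\in E$ be a unit vector, and suppose that $L:=\max_{\gamma\in\Gamma}|u-\gamma u|\ge1$. Then for every $R$ there is a legal instance in which every algorithm of order $k$ has two outputs at distance $L^{-R}$ after round $R$.*

*Proof.* For $x\in E$, choose $Q_x\in H$ with $|x|\,Q_xu=-x$, and put $g_x(y)=x+Q_xy$. Starting from $S_R=\{\pm\frac12L^{-R}u\}$, define for $r=R,\dots,1$
$$W_r=\{0\}\cup\{|y|\,\gamma u:y\in S_r,\ \gamma\in\Gamma\},\qquad S_{r-1}=\bigcup_{x\in S_r}g_xW_r.$$
These sets are finite, and $W_r$ is $\Gamma$-invariant. For $x\in S_r$, the star $g_xW_r$ contains both $x=g_x(0)$ and $0=g_x(|x|u)$. In particular, $S_r\subseteq S_{r-1}$.

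The point $g_x(|y|\gamma u)$ has norm $\big||y|\gamma u-|x|u\big|\le L\max\{|x|,|y|\}$. To see this, note that the convex function $(s,s')\mapsto|s\gamma u-s'u|$ is at most $L$ at the corners of $[0,1]^2$. Hence $S_0$ lies in the ball of radius $1/2$.

Take one node for each point of $S_0$, with that point as its input. In round $r\le R$, a node $x\in S_r$ hears the nodes in $g_xW_r$, and all other nodes hear everybody. Every node hears itself and node $0$, so the instance is legal.

We claim that for each $r\le R$ there is a $\Gamma$-fixed state $s_r$ such that every $x\in S_r$ has state $g_xs_r$ after round $r$. For $r=0$, take the initial state for input $0$.

Suppose that the claim holds for $r-1$, and let $\mathsf m$ be the message sent in state $s_{r-1}$. It is fixed by $\Gamma$. Its point and its tensors are therefore fixed by $H$, and so is $\mathsf m$. Writing $\tau_y$ for the translation by $y$, each node $y\in S_{r-1}$ thus sends $\tau_y\mathsf m$. Node $x\in S_r$ receives
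$$\{\tau_{g_xw}\mathsf m:w\in W_r\}=g_x\{\tau_w\mathsf m:w\in W_r\}.$$
Let $s_r$ be the successor of $s_{r-1}$ on receiving $\{\tau_w\mathsf m:w\in W_r\}$. Both arguments of this transition are $\Gamma$-fixed, hence so is $s_r$. Equivariance gives the claim for $r$.

The output $o$ of state $s_R$ is fixed by $\Gamma$ and thus by $H$. So the two nodes $x\in S_R$ output $x+o$, and these points are at distance $L^{-R}$. ∎

**Theorem 16.** *For all $d\ge2$, $k\ge1$ and $R\ge1$, we have $\kappa_k(R,d)\ge\mu_k^R$. For $k\le2$, we also have $\kappa_k(R,d)\ge\big(\frac d{2(d+1)}\big)^{R/2}$.*

*Proof.* Let $E$ be a plane, and let $H$ consist of its rotations, acting trivially on $E^\perp$. Let $\Gamma$ be the subgroup of order $p$. The complexified space of tensors of order $j$ has a basis on which the rotation by $\phi$ acts through the factors $e^{\mathrm ih\phi}$, with integers $|h|\le j$. For $j\le k<p$, such a factor equals $1$ at $\phi=2\pi/p$ only if $h=0$. So Lemma 15 applies. Since $p$ is odd, $L=2\cos(\pi/2p)$.

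For the second bound, let $E=V$ and let $H$ be the full orthogonal group. Let $\Gamma$ be the symmetry group of a regular simplex with unit vertices $u=u_0,\dots,u_d$ summing to zero. It fixes no nonzero vector. A $\Gamma$-invariant bilinear form takes one value $a$ on all pairs $(u_i,u_i)$ and one value $b$ on all other pairs, with $a+db=0$. It is therefore a multiple of the inner product. Lemma 15 applies with $k=2$ and $L=\sqrt{2(d+1)/d}$. ∎

We now combine Theorems 4, 9 and 16, using $1/\cos x\ge1+x^2/2$ and $p\le k+2$.

**Corollary 17.** *For every $k\ge1$, with $p$ the smallest odd integer greater than $k$,*
$$\rho_k(2)=\frac1{2\cos(\pi/2p)}.$$
*For every $d\ge2$ and $k\ge3(d+2)$,*
$$\frac12+\frac{\pi^2}{16(k+2)^2}\le\rho_k(d)\le\frac12+\frac{2(d+2)^2}{k^2}.$$

## 7 Conclusion

We determined how the tensor order of messages limits deterministic, anonymous, coordinate-free agreement in non-split networks of unbounded size. In the plane, with a known diameter bound, the hexagon constant $1/\sqrt3$ of [AMS26] is the exact optimum for messages made of scalars, vectors and matrices, with memory unrestricted. Order three is the first to improve on it. In every fixed dimension $d\ge2$, the excess over $1/2$ decays as $k^{-2}$.

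Three questions remain open. First, the best memoryless planar rate now lies between $1/\sqrt3$ and $\sqrt{1/4+1/\pi^2}$, and we do not know its value. Second, our bounds on $\rho_k(d)-\frac12$ differ by a factor of order $d^2$. Third, our lower bounds use more nodes for more rounds, so they do not determine what memory can achieve in a network of fixed size.

## References

- [AMS26] Z. B. Aab, D. Melnyk, S. Schmid. New contraction bounds for multidimensional asymptotic consensus in dynamic networks. arXiv:2610.11805, 2026.
- [CFN15] B. Charron-Bost, M. Függer, T. Nowak. Amortized averaging algorithms for approximate consensus. arXiv:1512.04222, 2015.
- [CFN16] B. Charron-Bost, M. Függer, T. Nowak. Multidimensional asymptotic consensus in dynamic networks. arXiv:1611.02496, 2016.
- [CG96] B. Chow, R. Gulliver. Aleksandrov reflection and nonlinear evolution equations, I: The n-sphere and n-ball. *Calc. Var. Partial Differential Equations* 4, 1996.
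- [CLL+24] J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? *NeurIPS*, 2024.
- [DK06] S. Durocher, D. Kirkpatrick. The Steiner centre of a set of points: stability, eccentricity, and applications to mobile facility location. *Int. J. Comput. Geom. Appl.* 16, 2006.
- [FN18] M. Függer, T. Nowak. Fast multidimensional asymptotic and approximate consensus. *DISC*, 2018.
- [FNS21] M. Függer, T. Nowak, M. Schwarz. Tight bounds for asymptotic and approximate consensus. *J. ACM* 68, 2021.
- [JBM+23] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. *ICML*, 2023.
- [M26] D. Melnyk. Faster convergence of multidimensional approximate agreement via smallest enclosing balls. arXiv:2609.01490, 2026.
- [McS34] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 1934.
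- [NS64] D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
- [Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- [Sze75] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
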